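# One Claw Makes the Stable Set Polytope Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oriolo conjectured, and Eisenbrand, Oriolo, Stauffer and Ventura proved, that non-negativity, clique and clique-family inequalities describe the stable set polytope (SSP) of a quasi-line graph. In particular, if every neighborhood is the union of two cliques, then a facet has at most two distinct non-zero coefficients.

We show that this structure is lost when a single vertex, of degree three, violates the hypothesis. Our graphs have exactly one induced claw, and become line graphs when its center is deleted. Every rational cone $\{c\ge 0: Ac=0\}$ occurs as the cone of valid inequalities tight on a face of the SSP of such a graph, whose order is linear in the encoding size of $A$. Hence any finite list of positive integers occurs among the coefficients of a facet. Moreover, the Chvátal rank of the clique relaxation, which is at most one for line graphs, can be linear in the number of vertices. The last two statements hold even with maximum degree three. Finally, the largest facet coefficient, over all $n$-vertex graphs that become line graphs after deleting one vertex, is $2^{\Theta(n)}$.

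**Keywords:** *polyhedral combinatorics, stable set polytope, quasi-line graphs, Chvátal rank.*

## 1 Introduction

Edmonds' description of the matching polytope [4] implies that the facets of the SSP of a line graph have 0/1 coefficients, up to sign, and follow from clique inequalities by one round of Chvátal–Gomory cuts. For quasi-line graphs, Giles and Trotter [8] found facets with two consecutive, arbitrarily large coefficients. Oriolo [10] unified these examples by introducing clique-family inequalities, showed that one round of cuts is no longer enough, and conjectured that no further inequalities are needed. The conjecture, named after Ben Rebea, was proved in 2008 [5], building on work of Chudnovsky and Seymour [1].

Being quasi-line is a condition imposed at each vertex, so it is natural to ask what remains when it fails at just one vertex $v$. The optimization problem stays polynomial, since we may solve it once with $v$ and once without. There are also polyhedral reasons for optimism. Fonlupt and Uhry [7] proved that adding a vertex to a bipartite graph calls only for odd cycle inequalities, besides the edge inequalities and bounds. Walter [15] described the bipartite matching polytope with one linearized quadratic term by means of inequalities resembling those of Edmonds.

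Some negative results are known for other classes. Pêcher and Wagler [12] constructed claw-free graphs with stability number three whose facets have arbitrarily many distinct coefficients. Chvátal, Cook and Hartmann [2] proved lower bounds on the Chvátal rank of the clique relaxation, which are logarithmic for graphs with stability number two and linear for unrestricted graphs. To our knowledge, neither exponential coefficients nor linear rank was known for graphs within one vertex of being quasi-line.

In this paper we prove that both occur, and that the coefficients can in fact be prescribed. It is enough to add one triple to the edges of a matching problem. Thus an extension of Ben Rebea's description that tolerates a single claw must account for the extreme rays of arbitrary rational cones.

Section 2 defines our graphs. Section 3 proves the universality theorem, and Section 4 gives a matching upper bound on the coefficients. Section 5 deals with the Chvátal rank, and Section 6 reduces the degree to three. Section 7 collects open questions.

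### 1.1 Notations and definitions

A *claw* is an induced $K_{1,3}$. A graph is *quasi-line* if the neighborhood of each vertex is the union of two cliques. We denote by $\chi(S)$ the incidence vector of a set $S$, and write $a(S)=\sum_{u\in S}a_u$. The polytope $STAB(G)$ is the convex hull of the incidence vectors of stable sets, and

$$Fract(G)=\{x\ge 0 : x(K)\le 1 \text{ for each clique } K\}.$$

Since $STAB(G)$ is full-dimensional, each facet is induced by a unique inequality $ax\le b$ in which $a$ is an integer vector with coprime entries. These entries are the *coefficients* of the facet. A stable set $S$ is *tight* for $ax\le b$ if $a(S)=b$.

A *cut* for a rational polytope $P$ is an inequality $ax\le b$, with $a$ and $b$ integer, such that $ax<b+1$ on $P$. Let $P^{(0)}=P$, and let $P^{(\rho+1)}$ be the set of points satisfying all cuts for $P^{(\rho)}$. The *Chvátal rank* of $Fract(G)$ is the least $\rho$ with $Fract(G)^{(\rho)}=STAB(G)$.

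The *size* $\langle A\rangle$ of an integer matrix is its number of columns plus the total number of binary digits of its non-zero entries.

## 2 From line to almost-line graphs

We use Edmonds' theorem in the following form. Here $\delta(u)$ is the set of edges at $u$, and $E[Q]$ is the set of edges inside $Q$.

**Theorem 2.1** [4, 14] *The matching polytope of a graph is described by $x\ge0$, by $x(\delta(u))\le1$ for each vertex $u$, and by $x(E[Q])\le (|Q|-1)/2$ for each odd set $Q$. For each objective function there is an optimal dual solution in which the odd sets with positive multiplier form a laminar family.*

The next theorem, a consequence of the proof of Ben Rebea's Conjecture, is our term of comparison.

**Theorem 2.2** [5] *If $G$ is quasi-line, then the coefficients of each facet of $STAB(G)$, other than the non-negativity constraints, belong to $\{0,q-1,q\}$ for some positive integer $q$.*

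Pêcher and Wagler [11] showed that a clique-family inequality with coefficients $q-1$ and $q$ is obtained within $q$ rounds of cuts.

Let $H$ be a simple graph, whose vertices we call *points*. Let $v$ be a set of three points, each incident to exactly one edge of $H$, and suppose that these three edges are pairwise disjoint. We call the intersection graph $G$ of $E(H)\cup\{v\}$ *almost-line*.

The stable sets of $G$ are the families of pairwise disjoint members of $E(H)\cup\{v\}$, and $G\setminus v$ is the line graph of $H$. The neighborhood of every vertex other than $v$ is the union of two cliques, while $v$ has exactly three neighbors, pairwise non-adjacent. Therefore *an almost-line graph has exactly one claw.*

## 3 Facets for almost-line graphs

An *addition system* has non-negative variables $c_0,\dots,c_h$ and $m$ equations of the form

$$c_l=c_i+c_j, \qquad l\notin\{i,j\},$$

where $i=j$ is allowed. We require that every non-negative solution satisfies $c_0\ge c_i$ for all $i$.

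We associate an almost-line graph $G$ with such a system. There are seven points $r,r',s,s',t,t',t''$, two points $p_i,q_i$ for each variable, and two points $f,g$ for each equation (we omit the index of the equation). The following table lists the vertices of $G$, together with a weight $w^c$ depending on a solution $c$.

| | vertices of $G$ | weight $w^c$ |
|---|---|---|
| variable $c_i$ | $\mu_i:=p_iq_i,\ tp_i,\ rq_i,\ sq_i$ | $c_i$ |
| equation $c_l=c_i+c_j$ | $fg,\ tf,\ tg,\ fq_l$ | $c_l$ |
| | $fp_i,\ rf$ | $c_i$ |
| | $gp_j,\ sg$ | $c_j$ |
| switch | $rr',\ ss',\ tt',\ t't''$ | $c_0$ |
| | $v=\{r',s',t''\}$ | $2c_0$ |

Thus $G$ has $4(h+1)+8m+5$ vertices. The edges of $H$ outside the switch are *core* edges. Let $M$ be the matching formed by all the edges $\mu_i$ and $fg$.

The switch offers the core either the point $t$ or the two points $r,s$. In both cases $M$ is a core matching of maximum weight, but for different reasons: odd set inequalities certify the first case, and degree inequalities the second. The equations will arise because one weight vector has to fit both certificates.

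**Lemma 3.1** *For each non-negative solution $c$, the following inequality holds for $STAB(G)$:*

$$w^c x\le w^c(M)+3c_0. \tag{1}$$

**Proof.** Write $w=w^c$. Let $S$ be a stable set, and let $N$ be its set of core edges.

*Claim 1. If $N$ covers neither $r$ nor $s$, then $w(N)\le w(M)$.* Give both ends of each edge of $M$ a *level* equal to the weight of that edge, and give $t$ level $+\infty$. Since $c_l\ge c_i,c_j$ in each equation, the weight of each edge of $N$ is the smaller of the levels of its ends. For $\theta\ge0$, let $m_\theta$ be the number of edges of $M$ with weight greater than $\theta$. Exactly $2m_\theta+1$ points have level greater than $\theta$, so at most $m_\theta$ edges of $N$ have weight greater than $\theta$. Integrating over $\theta$ gives the claim.

*Claim 2. If $N$ does not cover $t$, then $w(N)\le w(M)$.* Set $\pi(r)=\pi(s)=\pi(p_i)=0$ and $\pi(q_i)=c_i$. For each equation set $\pi(f)=c_i$ and $\pi(g)=c_j$. The weight of a core edge not incident to $t$ is at most the sum of $\pi$ over its ends, and the total of $\pi$ is $w(M)$. This gives the claim.

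The switch contributes at most $3c_0$ to $w(S)$, so we are done if either claim applies. Otherwise $N$ covers $t$ and at least one of $r,s$. Then $S$ omits $tt'$ and at least one of $rr',ss'$, and the switch contributes at most $2c_0$. Deleting from $N$ its edge at $t$ and applying Claim 2, we get $w(N)\le w(M)+c_0$. □

We now define a list $\mathcal S$ of stable sets. It starts with

$$T=M\cup\{rr',ss',t't''\},\qquad R=M\cup\{v,tt'\}.$$

Note that $T$ leaves $t$ uncovered, while $R$ leaves $r$ and $s$ uncovered. Below, $+$ and $-$ denote insertion and deletion of an element. For each variable the list contains

$$A_i=T-\mu_i+tp_i,\qquad B_i=R-\mu_i+rq_i,\qquad C_i=R-\mu_i+sq_i.$$

For each equation $c_l=c_i+c_j$ it contains

$$
\begin{aligned}
E_1&=T-fg+tf, & E_2&=T-fg+tg,\\
E_3&=T-fg-\mu_i+tg+fp_i, & E_4&=T-fg-\mu_j+tf+gp_j,\\
E_5&=T-fg-\mu_l+tg+fq_l, & E_6&=T-fg-\mu_l+tp_l+fq_l,\\
E_7&=R-fg-\mu_i+sg+fp_i+rq_i, & E_8&=R-fg-\mu_j+rf+gp_j+sq_j,\\
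E_9&=R-fg+rf+sg.
\end{aligned}
$$

Finally, it contains

$$
\begin{aligned}
S_1&=T-t't''+tt', & S_2&=T-rr'-\mu_0+tp_0+rq_0,\\
S_3&=T-ss'-\mu_0+tp_0+sq_0, & S_4&=R-tt'-\mu_0+tp_0+rq_0.
\end{aligned}
$$

**Lemma 3.2** *An inequality $ax\le b$ is valid for $STAB(G)$ and tight on all of $\mathcal S$ if and only if it is inequality (1) for some non-negative solution $c$.*

**Proof.** Let $c$ be a non-negative solution. Both $T$ and $R$ have weight $w^c(M)+3c_0$, and each exchange above preserves the weight. Together with Lemma 3.1, this proves sufficiency.

Conversely, let $ax\le b$ be valid and tight on $\mathcal S$, and define $c_i=a_{\mu_i}$. Since $T-\mu_i$ is stable, $c_i\ge0$. Comparing $A_i,B_i,C_i$ with $T$ and $R$, we get

$$a_{tp_i}=a_{rq_i}=a_{sq_i}=c_i.$$

Consider an equation, and let $d=a_{fg}$. From $E_1,E_2$ we get $a_{tf}=a_{tg}=d$. Then $E_3,E_4,E_5$ give $a_{fp_i}=c_i$, $a_{gp_j}=c_j$ and $a_{fq_l}=c_l$, and $E_6$ gives $d=c_l$. Next, $E_7$ and $E_8$ give

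$$a_{sg}=c_l-c_i,\qquad a_{rf}=c_l-c_j.$$

By $E_9$ these two numbers add up to $c_l$. Hence $c_l=c_i+c_j$, $a_{sg}=c_j$ and $a_{rf}=c_i$.

From $S_2,S_3,S_4$ we get $a_{rr'}=a_{ss'}=a_{tt'}=c_0$, and $S_1$ gives $a_{t't''}=c_0$. Finally, $a(R)=a(T)=b$ gives $a_v=2c_0$ and $b=w^c(M)+3c_0$. □

We can now state the main theorem. Its proof breaks a linear system into elementary additions, a standard step in universality results such as those of Itai [9] and De Loera and Onn [3].

**Theorem 3.3** *Let $A$ be an integer matrix with $k$ columns, and let $\mathcal C=\{c\ge0: Ac=0\}$. There are an almost-line graph $G$ with $O(\langle A\rangle)$ vertices, vertices $\mu_1,\dots,\mu_k$ of $G$, and a face $F$ of $STAB(G)$ such that the map*

$$(a,b)\mapsto (a_{\mu_1},\dots,a_{\mu_k})$$

*is a bijection from the cone of valid inequalities $ax\le b$ that are tight on $F$ onto $\mathcal C$. The pair $(a,b)$ is integer if and only if its image is. In particular, the facets containing $F$ correspond to the extreme rays of $\mathcal C$.*

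**Proof.** We turn $Ac=0$ into an addition system. For each non-zero entry, compute $|A_{ij}|c_j$ by doubling and adding, with a new variable for each intermediate result. For each non-zero row, compute in the same way $y$, the sum of $c_1$ and the terms with $A_{ij}>0$, and $y'$, the sum of $c_1$ and the terms with $A_{ij}<0$. Impose $y=y'$ by a new variable $y''$ and the equations $y''=y+y$ and $y''=y'+y'$. Finally, compute the sum of $c_1$ and all the variables present so far, and call it $c_0$.

This system has $O(\langle A\rangle)$ variables and equations. Each new variable is a non-negative integer combination of $c_1,\dots,c_k$, and the non-negative solutions project bijectively onto $\mathcal C$.

Let $F$ be the smallest face containing the incidence vectors of $\mathcal S$. The bijection and the integrality statement follow from Lemma 3.2. The bijection is linear, and the extreme rays of the cone of valid inequalities tight on $F$ are the facets containing $F$. □

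We list some consequences.

1. Let $\alpha_1,\dots,\alpha_k$ be any positive integers, and take for $\mathcal C$ the ray spanned by $(1,\alpha_1,\dots,\alpha_k)$. We obtain an almost-line graph with $O(\sum_i(1+\log\alpha_i))$ vertices and a facet whose coefficients include $1,\alpha_1,\dots,\alpha_k$.

2. Let $G_m$ be the graph of the addition system
$$c_{j-1}=c_j+c_j,\qquad j=1,\dots,m.$$
It has $12m+9$ vertices. The solutions form a ray, so (1) with $c_j=2^{m-j}$ is a facet of $STAB(G_m)$. Its set of coefficients is $\{1,2,4,\dots,2^{m+1}\}$.

3. Fix two disjoint edges $e_1,e_2$ of a complete graph. Let $P$ be the convex hull of the vectors $(x,y)$, where $x$ is the incidence vector of a matching and $y=x_{e_1}x_{e_2}$. This is the non-bipartite version of the polytope described in [15]. Take the complete graph on the points of $H$ and a new point $o$, with $e_1=r's'$ and $e_2=t''o$. The equations $x_{e_1}=x_{e_2}=y$, and $x_e=0$ for the other edges outside $H$, define a face of $P$ which is a copy of $STAB(G)$. Each facet of this face is cut out by a facet of $P$, whose coefficients on $E(H)$ are proportional to its own. So, for a large enough complete graph, $P$ has facets whose coefficients include any prescribed positive integers, up to a common factor.

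## 4 The size of the coefficients

The graphs $G_m$ have coefficients of order $2^{n/12}$, where $n$ is the number of vertices. For arbitrary graphs, Hadamard's inequality gives the upper bound $2^{O(n\log n)}$. We show that the logarithm disappears when a vertex, with any neighborhood, is added to a line graph.

**Theorem 4.1** *Let $G$ have $n$ vertices, and let $G\setminus v$ be a line graph for some vertex $v$. Then the coefficients of each facet of $STAB(G)$ have absolute value at most $2n3^n$. Hence the largest coefficient over all such graphs is $2^{\Theta(n)}$.*

**Proof.** Let $G\setminus v$ be the line graph of $H$, and let $ax\le b$ be a facet. Let $\mathcal M_0$ consist of the tight sets not containing $v$, and let $\mathcal M_1$ consist of the sets $S-v$ with $S$ tight and $v\in S$. If either family is empty, the facet is a bound on $x_v$. So assume that both are non-empty.

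Each $\mathcal M_i$ is the vertex set of a face of the matching polytope of $H$. Let $D_i\subseteq\mathbb R^{E(H)}$ be the space of weight vectors that are constant on $\mathcal M_i$. A vector $w\in D_0\cap D_1$ becomes constant on the whole facet if we set

$$w_v=w(M_0)-w(M_1),\qquad M_i\in\mathcal M_i, \tag{2}$$

and it is then a multiple of $a$. Since $a$ itself satisfies (2), the space $D_0\cap D_1$ has dimension one.

*Claim. Each $D_i$ has a basis $\mathcal B_i$ of 0/1 vectors such that the product of their Euclidean norms is at most $3^{(n-1)/2}$, and each edge lies in at most four of their supports.*

The normal cone of the face of $\mathcal M_i$ is full-dimensional in $D_i$. By Theorem 2.1 and complementary slackness, it is covered by finitely many subspaces of $D_i$, each spanned by unit vectors, vectors $\chi(\delta(u))$, and vectors $\chi(E[Q])$ with $Q$ in a laminar family. So one of these subspaces equals $D_i$.

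Subtract from each $\chi(E[Q])$ the vectors of the maximal members of the family properly contained in $Q$. This preserves the span and produces 0/1 vectors with disjoint supports. Choose $\mathcal B_i$ among the resulting generators. Each edge lies in at most four supports, and the supports of the non-unit vectors have total size at most $3(n-1)$. The claim follows, since $\sqrt d\le3^{d/6}$ for each positive integer $d$. *(End of the claim.)*

The matrix with columns $\mathcal B_0$ and $\mathcal B_1$ has a one-dimensional kernel. By Cramer's rule and Hadamard's inequality, the kernel contains a non-zero integer vector with entries at most $3^{n-1}$ in absolute value. The corresponding combination $w$ of $\mathcal B_0$ is a non-zero integer vector in $D_0\cap D_1$, with entries at most $4\cdot3^{n-1}$ in absolute value. Its extension (2) is integer, has entries at most $4n3^{n-1}\le 2n3^n$ in absolute value, and is a non-zero integer multiple of $a$.

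The lower bound is given by the graphs $G_m$, padded with isolated vertices. □

Theorems 3.3 and 4.1 also bear on separation. With one claw, testing membership in the SSP already contains general linear programming.

**Corollary 4.2** *Given an integer system $A^Ty\ge d$, one can construct in polynomial time an almost-line graph $G$ with $O(\langle A\rangle)$ vertices, depending only on $A$, and a rational point $x$, such that the system is feasible if and only if $x\in STAB(G)$.*

**Proof.** Take $G$ and $F$ from Theorem 3.3, let $n=|V(G)|$, and let $\bar x$ be the average of the incidence vectors of $\mathcal S$. Set

$$x=\bar x+\varepsilon\sum_{i=1}^k d_i\chi(\mu_i),\qquad \varepsilon^{-1}=2n3^n|\mathcal S|\,(1+\|d\|_1).$$

A facet not containing $F$ has slack at least $1/|\mathcal S|$ at $\bar x$, so it holds at $x$ by Theorem 4.1. The facets containing $F$ all hold at $x$ if and only if $dc\le0$ for each $c\in\mathcal C$. By Farkas' lemma, this is equivalent to the feasibility of $A^Ty\ge d$. □

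## 5 The Chvátal rank

Oriolo [10] exhibits a quasi-line graph for which one round of cuts does not suffice. We show that $G_m$ needs a linear number of rounds, although $G_m\setminus v$ needs at most one.

As in [2], we construct a sequence of points, each of which protects a later one for one more round. The idea that a facet is slow to derive when short integer vectors approximate its normal poorly comes from Rothvoß and Sanità [13]. In our sequence, the weight of the points moves along the chain of equations as the rounds proceed.

**Theorem 5.1** *The Chvátal rank of $Fract(G_m)$ is greater than $m/6=(n-9)/72$, where $n=|V(G_m)|$.*

**Proof.** For an equation $c_l=c_i+c_j$, the definitions in Section 3 give the following identity, in which sets stand for their incidence vectors:

$$(E_1+E_5+E_7+E_8+A_l+R)-(E_3+E_4+E_6+E_9+B_i+C_j)=\chi(\mu_i)+\chi(\mu_j)-\chi(\mu_l). \tag{3}$$

For $1\le j\le m$, let $y^j$ be the average of the twelve incidence vectors on the left of (3), for the equation $c_{j-1}=c_j+c_j$. Also let

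$$y^0=\tfrac12\big(\chi(A_0)+\chi(B_0)\big),\qquad z=y^0+\tfrac12\chi(\mu_0).$$

The vector $z$ equals $\frac12$ on the induced 7-cycle $v,\,rr',\,rq_0,\,\mu_0,\,tp_0,\,tt',\,t't''$ of $G_m$, and on $ss'$, whose only neighbor in the support is $v$. It equals 1 on $M-\mu_0$, whose elements have no neighbor in the support, and it is zero elsewhere. Hence $z\in Fract(G_m)$.

For $0\le J\le m$ define

$$x^J=\frac1{N_J}\Big(2^{-J}z+3\sum_{j=0}^J\big(\tfrac23\big)^{J-j}y^j\Big),$$

where $N_J\le10$ is the sum of the multipliers in the parenthesis. Each $x^J$ belongs to $Fract(G_m)$.

*Claim. Let $ax\le b$ be valid for $STAB(G_m)$, with $a$ and $b$ integer, and let $6\le J\le m$. If $ax^J>b$, then $ax^{J-6}>b+1$.*

Put $a_j=a_{\mu_j}$, $\gamma=az-b$ and $\sigma_j=b-ay^j\ge0$. The twelve sets in (3) have non-negative slacks adding up to $12\sigma_j$, and six of them appear with each sign. Hence

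$$|a_{j-1}-2a_j|\le12\sigma_j\qquad(1\le j\le m).$$

Also $\gamma=a_0/2-\sigma_0$. For $0\le I\le m$ write $\Sigma_I=3\sum_{j=0}^I(2/3)^{I-j}\sigma_j$, so that

$$N_I(ax^I-b)=2^{-I}\gamma-\Sigma_I.$$

Telescoping the previous bounds, we get

$$\Big|2^{-J}\gamma-\frac{a_J}2\Big|\le3\sum_{j=0}^J2^{j-J}\sigma_j\le\Sigma_J. \tag{4}$$

Suppose that $ax^J>b$, that is, $\Sigma_J<2^{-J}\gamma$. Then (4) gives $0<a_J/2<2\cdot2^{-J}\gamma$. Since $a_J$ is an integer, it follows that $2^{-J}\gamma>1/4$. Moreover, $\Sigma_{J-6}\le(3/2)^6\,\Sigma_J$. Therefore

$$N_{J-6}(ax^{J-6}-b)>\Big(2^6-\big(\tfrac32\big)^6\Big)2^{-J}\gamma>13>N_{J-6}.$$

*(End of the claim.)*

Suppose that $x^{J-6}\in Fract(G_m)^{(\rho)}$. Each cut for this polytope is valid for $STAB(G_m)$, so by the claim it holds at $x^J$. Thus $x^J\in Fract(G_m)^{(\rho+1)}$. By induction, $x^m\in Fract(G_m)^{(\lfloor m/6\rfloor)}$.

On the other hand, inequality (1) with $c_j=2^{m-j}$ is tight at each $y^j$ and is violated by $z$. So $x^m\notin STAB(G_m)$, and the rank is at least $\lfloor m/6\rfloor+1$. □

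## 6 Graphs of maximum degree three

The points $r,s,t$ give rise to large cliques, but these are not essential. We remove them by a variant of Wolsey's subdivision of an edge [16].

Let $G$ be almost-line, and let $u$ be a point outside the triple. To *split* $u$, partition $\delta(u)$ into two classes $\delta'$ and $\delta''$, and replace $u$ by two points $u',u''$ incident to the respective classes. Then add a new point $o$ and the edges $e'=ou'$ and $e''=ou''$. The resulting graph $G'$ is almost-line. A stable set of $G'$ containing $e'$ or $e''$ restricts to a stable set of $G$. Conversely, each stable set of $G$ can be extended by $e'$ or by $e''$, and by either one if it does not cover $u$.

**Lemma 6.1** *Let $G'$ be obtained from $G$ by splitting a point $u$.*

*(i) If $ax\le b$ is a facet of $STAB(G)$ with $a_v>0$, then $ax+\beta(x_{e'}+x_{e''})\le b+\beta$ is a facet of $STAB(G')$ for some integer $\beta\ge0$.*

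*(ii) The Chvátal rank of $Fract(G')$ is at least that of $Fract(G)$.*

**Proof.** (i) Let $b+\beta$ be the maximum $a$-weight of a stable set of $G'$ containing neither $e'$ nor $e''$. Then $\beta\ge0$, and the new inequality is valid.

Take $|V(G)|$ affinely independent tight sets of $G$, and extend each of them by $e'$ or $e''$. One of them does not cover $u$, because the facet is not $x(\delta(u))\le1$. Take its other extension as well. Finally, take a set attaining the maximum that defines $\beta$. These $|V(G)|+2$ sets are tight and affinely independent.

(ii) Let $\Phi(x)$ extend $x$ by $x_{e'}=1-x(\delta')$ and $x_{e''}=x(\delta')$. Each clique of $G'$ is a clique of $G$, or is contained in $\delta'+e'$, in $\delta''+e''$ or in $\{e',e''\}$. So $\Phi$ maps $Fract(G)$ into $Fract(G')$.

Since $\Phi$ is an integer affine map, the composition of a cut with $\Phi$ is a cut. By induction, $\Phi$ maps $Fract(G)^{(\rho)}$ into $Fract(G')^{(\rho)}$ for each $\rho$. Finally, if $\Phi(x)\in STAB(G')$, then $\Phi(x)$ is a convex combination of stable sets containing $e'$ or $e''$, and so $x\in STAB(G)$. □

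**Theorem 6.2** *For any positive integers $\alpha_1,\dots,\alpha_k$ there is an almost-line graph of maximum degree three, with $O(\sum_i(1+\log\alpha_i))$ vertices, whose SSP has a facet with $1,\alpha_1,\dots,\alpha_k$ among its coefficients. There are also $n$-vertex almost-line graphs $G$ of maximum degree three such that $Fract(G)$ has Chvátal rank $\Omega(n)$.*

**Proof.** Start from the graph in point 1 of Section 3, or from $G_m$. While a point has degree $d\ge4$ in $H$, split it with classes of sizes $2$ and $d-2$. Then, while an edge joins two points of degree three, split one of them with that edge alone as a class.

The number of splittings is linear in the number of vertices of the initial graph. In the end each edge meets at most three other members of $E(H)\cup\{v\}$, and $v$ still has degree three. The statement follows from Lemma 6.1 and Theorem 5.1. □

## 7 Open questions

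Theorem 4.1 assumes that $G\setminus v$ is a line graph, because its proof uses laminar dual solutions. We do not know whether the bound $2^{O(n)}$ holds when $G\setminus v$ is only quasi-line.

For the Chvátal rank of almost-line graphs, there remains a gap between our lower bound $\Omega(n)$ and the bound $O(n^2\log n)$ that holds for all polytopes in the unit cube [6]. Can one claw produce superlinear rank?

Finally, our construction joins each of three points to all the gadgets, and so it is not planar in general. It would be interesting to know whether planar graphs with one claw can have exponentially large facet coefficients.

## References

[1] M. Chudnovsky, P. Seymour, The structure of claw-free graphs, in: *Surveys in Combinatorics 2005*, Cambridge University Press, (2005), 153–171.

[2] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications*, 114/115, (1989), 455–499.

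[3] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization*, 17, (2006), 806–821.

[4] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards*, 69B, (1965), 125–130.

[5] F. Eisenbrand, G. Oriolo, G. Stauffer, P. Ventura, The stable set polytope of quasi-line graphs, *Combinatorica*, 28, (2008), 45–67.

[6] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, *Combinatorica*, 23, (2003), 245–261.

[7] J. Fonlupt, J.P. Uhry, Transformations which preserve perfectness and h-perfectness of graphs, *Annals of Discrete Mathematics*, 16, (1982), 83–95.

[8] R. Giles, L.E. Trotter, On stable set polyhedra for $K_{1,3}$-free graphs, *Journal of Combinatorial Theory Series B*, 31, (1981), 313–326.

[9] A. Itai, Two-commodity flow, *Journal of the ACM*, 25, (1978), 596–611.

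[10] G. Oriolo, Clique family inequalities for the stable set polytope of quasi-line graphs, *Discrete Applied Mathematics*, 132, (2003), 185–201.

[11] A. Pêcher, A.K. Wagler, A note on the Chvátal-rank of clique family inequalities, *RAIRO Operations Research*, 41, (2007), 289–294.

[12] A. Pêcher, A.K. Wagler, On facets of stable set polytopes of claw-free graphs with stability number 3, *Discrete Mathematics*, 310, (2010), 493–498.

[13] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, *Operations Research*, 65, (2017), 212–220.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, (2003), Chapters 25–26.

[15] M. Walter, Complete description of matching polytopes with one linearized quadratic term for bipartite graphs, *SIAM Journal on Discrete Mathematics*, 33, (2019), 1061–1094.

[16] L.A. Wolsey, Further facet generating procedures for vertex packing polytopes, *Mathematical Programming*, 11, (1976), 158–163.
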